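# A Short Proof of Slow Mixing for the Gibbs Sampler over Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

A *merged pair* is a mixture component that holds exactly two neighboring clusters of the data. We use one estimate on merged pairs to give a short proof of both lower bounds of Tosh and Dasgupta on the mixing time of the collapsed Gibbs sampler for Gaussian mixtures. The resulting bounds are slightly stronger than theirs and hold at explicit sample sizes.

## 1. Introduction

Bayesian clustering asks for a sample from a posterior distribution on the partitions of a data set. A standard tool is the collapsed Gibbs sampler, which repeatedly reassigns one point given the assignments of the others (Neal, 2000). Tosh and Dasgupta (2014) proved that this chain can mix slowly on well-separated data, even when the names of the components are ignored. They gave one example in which the model has too few components and one in which it has the right number.

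Later, O'Connell (2021) proved slow mixing for a different, "greedy" mixture posterior, and Kumar et al. (2026) designed a polynomial-time sampler for high-dimensional data drawn from the model. We know of no other proof of the two original bounds. The configurations that trap the sampler are familiar from optimization, where a center that fits several true clusters is a feature of bad local optima (Chen et al., 2020).

In this paper we prove both bounds from the definition of the model.

### 1.1. High-Level Overview

The model has three spherical Gaussian components of variance $\sigma^2$ in $\mathbb R^d$. Their means have prior $\mathcal N(0,\sigma_0^2I_d)$ with $\sigma_0\ge\sigma$, and their weights have a symmetric Dirichlet prior with parameter $\alpha$. The data consist of clusters of $n$ points, each of diameter at most $\delta r$. Theorems 6.1 and 6.2 of Tosh and Dasgupta state the following for $n$ above a threshold $n_0=\Omega(\max\{\alpha,\sigma^2,d\})$.

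**Misspecified case.** *Suppose six clusters have their means at the vertices of a right triangular prism whose edges all have length $r$. If $\delta\le 1/32$ and $\alpha>0$, then*
$$\tau_{mix}\ge \tfrac1{24}\,e^{r^2/(8\sigma^2)}.\tag{1}$$

**Correctly specified case.** *Suppose three clusters have their means at the vertices of an equilateral triangle of side $r$ centered at the origin. If $\delta<\frac14(\sqrt{7/3}-\frac32)\approx0.007$ and $\alpha\ge1$, then*
$$\tau_{mix}\ge\frac18\min\left(\frac16e^{r^2/(96\sigma^2)},\ \frac{n^{\alpha-d/2}(\sigma/\sigma_0)^d\,e^{(\alpha-\alpha^2)/n}}{2^{3(\alpha-1/2)}\,\Gamma(\alpha)\,e^{r^2/\sigma_0^2}}\right).\tag{2}$$

These follow from Theorems 5.2 and 5.3 below. From Tosh and Dasgupta we keep the conductance method, the bottleneck set for the triangle, and the division of that set into two cases. Three things make the proof simpler.

First, we use a different trap for the prism. The original trap merges four clusters and leaves two alone, which gives three kinds of escape to analyze, and the triangle then needs its own analysis. We merge the six clusters in three pairs. Every point then plays the same role, and (1) follows without cases from an estimate that the triangle needs anyway.

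Second, we obtain the term $n^\alpha$ in (2) from the prior, where the probability of an empty component is a single Beta moment. No sum over partitions or ratio of Gamma functions has to be estimated.

Third, the original argument uses symmetry to show that a trap has mass at most $1/2$. We note instead that of two disjoint traps, one must have mass at most $1/2$. The clusters can therefore have different shapes.

These comparisons refer to the argument laid out in the body of Tosh and Dasgupta (2014). We have not consulted its supplement.

## 2. Preliminaries

Let $P$ be a finite Markov chain with stationary distribution $\pi$. Its mixing time $\tau_{mix}$ is the least $t$ such that $|P^t(z,V)-\pi(V)|<1/4$ for all states $z$ and all sets $V$. The conductance of $V$ is its average escape probability,
$$\Phi(V)=\sum_{z\in V}\pi(z\mid V)\,P(z,V^c).$$
The following bound is standard (Levin et al., 2008). Its short proof is in the Appendix.

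**Lemma 2.1.** *If $0<\pi(V)\le1/2$, then $\tau_{mix}\ge1/(4\Phi(V))$.*

## 3. The Mixture Model and Its Gibbs Sampler

The points $x_1,\dots,x_N$ are modeled by
$$\begin{aligned}
w&\sim\text{Dirichlet}(\alpha,\alpha,\alpha), & \theta_1,\theta_2,\theta_3&\sim\mathcal N(0,\sigma_0^2I_d),\\
z_i&\sim\text{Categorical}(w), & x_i&\sim\mathcal N(\theta_{z_i},\sigma^2I_d).
\end{aligned}$$
Dividing all lengths by $\sigma$ does not change the posterior of $z$. **Outside the theorem statements we therefore take $\sigma=1$.** We write $\lambda=\sigma^2/\sigma_0^2\in(0,1]$.

A labelling $z$ has three *blocks* $C_j=\{i:z_i=j\}$, some of which may be empty. Its posterior mass is $\pi(z)\propto p(z)L(z)$, where the prior and the likelihood are
$$p(z)\propto\prod_{j=1}^3\Gamma(|C_j|+\alpha),\qquad L(z)=\prod_{j=1}^3q(C_j),\qquad q(T)=\mathbb E_{\theta\sim\mathcal N(0,I_d/\lambda)}\prod_{i\in T}e^{-\|x_i-\theta\|^2/2}.$$

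The collapsed Gibbs sampler picks a uniformly random index $i$ and resamples $z_i$ from its conditional distribution under $\pi$, so $\pi$ is stationary. Explicitly, it deletes $i$ and adds it to one of the three resulting blocks $T$ with probability proportional to
$$(|T|+\alpha)\,\frac{q(T\cup\{i\})}{q(T)}.\tag{3}$$

This rule ignores the names of the labels, so the partition into nonempty blocks is itself a Markov chain. This is the *induced* sampler, and $\tau_{mix}$ always denotes its mixing time. A set of partitions has the same mass and conductance as the set of labellings that represent it. We may thus compute with labellings when applying Lemma 2.1.

## 4. Gaussian Components

For a set of indices $T$, define
$$F_T(\theta)=\lambda\|\theta\|^2+\sum_{j\in T}\|x_j-\theta\|^2,\qquad \mu_T=\frac{\sum_{j\in T}x_j}{|T|+\lambda},\qquad \rho_T=\frac{|T|+\lambda}{|T|+\lambda+1}.$$
The point $\mu_T$ minimizes $F_T$. We measure the distance from an index $i\notin T$ to $T$ by
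$$D_i(T)=\sqrt{\rho_T}\,\|x_i-\mu_T\|.$$
The next lemma is the usual conjugacy calculation, carried out in the Appendix. Its second formula is a regularized form of the cost update in Hartigan's $k$-means method (Telgarsky & Vattani, 2010).

**Lemma 4.1.** *For every $T$ and every $i\notin T$,*
$$q(T)=\Big(\frac{\lambda}{|T|+\lambda}\Big)^{d/2}e^{-\frac12\min F_T},\qquad \frac{q(T\cup\{i\})}{q(T)}=\rho_T^{d/2}\,e^{-D_i(T)^2/2}.$$

It follows that a point rarely chooses a distant block over a large nearby one.

**Lemma 4.2.** *After $i$ is deleted, let $H$ be a block with $|H|\ge3d$, and let $\mathcal T$ be a collection of other blocks with at most $5|H|$ points in total. Suppose $D_i(T)^2-D_i(H)^2\ge2\gamma$ for all $T\in\mathcal T$. Then $i$ joins a block of $\mathcal T$ with probability at most $6e^{-\gamma}$.*

*Proof.* By (3) and Lemma 4.1, the probability is at most
$$\frac{\sum_{T\in\mathcal T}(|T|+\alpha)}{|H|+\alpha}\,\rho_H^{-d/2}\,e^{-\gamma}\le5\Big(1+\frac1{3d}\Big)^{d/2}e^{-\gamma}\le5e^{1/6}e^{-\gamma}\le6e^{-\gamma}.\qquad\square$$

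## 5. Mixing Rates

In both examples, the indices are divided into clusters $S_a$ of size $n$ whose means $v_a$ are at least $r$ apart. Put $M=\max_i\|x_i\|$. Throughout this section we assume
$$\|x_i-v_a\|\le r/32\ \text{ for all } i\in S_a,\qquad n\ge\max\{7d,\ 120M/r\}.\tag{4}$$
The first condition holds whenever the clusters have diameter at most $\delta r$ with $\delta\le1/32$. All the means have norm at most $M$, so $M\ge r/2$ and $n\ge60$.

For the centered triangle, $n\ge\max\{7d,75\}$ gives the second condition. For a prism containing the origin, $n\ge\max\{7d,175\}$ does. These thresholds do not involve $r$, $\alpha$, $\sigma$ or $\sigma_0$. The text of Tosh and Dasgupta does not fix the position of the prism, so (4) allows any position. The Appendix shows that the threshold must then depend on that position.

A *merged pair* is a set $B=S_a\cup S_b$ with $\|v_a-v_b\|=r$. Its members are near it and all other points are far from it.

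**Lemma 5.1.** *Let $B$ be a merged pair. Then $D_i(B\setminus\{i\})\le0.54r$ for $i\in B$, and $D_i(B)\ge0.8r$ for $i\notin B$.*

*Proof.* The mean of $B$ is $c=(v_a+v_b)/2$, which is at distance $r/2$ from $v_a$ and $v_b$. Any other cluster mean $v$ satisfies
$$\|v-c\|^2=\tfrac12\|v-v_a\|^2+\tfrac12\|v-v_b\|^2-\tfrac14r^2\ge\tfrac34r^2.$$
Let $T=B\setminus\{i\}$. The vector $(|T|+\lambda)(\mu_T-c)$ equals $(1-\lambda)c-x_i$ if $i\in B$, and $-\lambda c$ otherwise. Hence
$$\|\mu_T-c\|\le\frac{2M}{2n-1}\le\frac r{119}.$$
So $\|x_i-\mu_T\|$ is within $r/32+r/119<0.04r$ of the distance from $c$ to the mean of the cluster of $i$. For $i\in B$ this gives $D_i(T)\le0.54r$. For $i\notin B$ it gives $D_i(T)\ge\sqrt{120/121}\,(\sqrt3/2-0.04)r\ge0.8r$. $\square$

### 5.1. Too Few Components

**Theorem 5.2.** *Let six clusters satisfying (4) have their means at the vertices of a right triangular prism whose edges all have length $r$. For $\alpha>0$ and $0<\sigma\le\sigma_0$,*
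$$\tau_{mix}\ge\tfrac1{24}\,e^{r^2/(6\sigma^2)}.$$
*In particular, (1) holds.*

*Proof.* Each perfect matching of the prism gives a partition into three merged pairs. There are at least two such matchings: the three lateral edges, and one lateral edge together with the two triangle edges disjoint from it. So one of these partitions has mass at most $1/2$. Let $V$ consist of that partition.

Whichever index $i$ is updated, let $H$ be the rest of its block and let $\mathcal T$ be the other two blocks. Then $|H|=2n-1$, and $\mathcal T$ holds $4n$ points. Since $0.8^2-0.54^2>1/3$, Lemmas 5.1 and 4.2 give $\Phi(V)\le6e^{-r^2/6}$. Apply Lemma 2.1. $\square$

### 5.2. The Correct Number of Components

**Theorem 5.3.** *Let three clusters satisfying (4) have their means at the vertices of an equilateral triangle of side $r$ centered at the origin. For $\alpha\ge1$ and $0<\sigma\le\sigma_0$,*
$$\tau_{mix}\ge\frac18\min\left(\frac16e^{r^2/(96\sigma^2)},\ \frac{n^{\alpha-d/2}(\sigma/\sigma_0)^d}{2^{3\alpha-2}\,\Gamma(\alpha)\,e^{r^2/(6\sigma_0^2)}}\right).$$

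This implies (2), because $e^{(\alpha-\alpha^2)/n}\le1$ and the denominator here is smaller.

Let $V$ be the event that $B=S_1\cup S_2$ is a block. It is disjoint from the event that $S_1\cup S_3$ is a block, so after renumbering the clusters we may assume $\pi(V)\le1/2$. Let $A\subset V$ be the event that, in addition, one block is empty. Then
$$\Phi(V)\le\pi(A\mid V)+\max_{z\in V\setminus A}P(z,V^c).\tag{5}$$
We bound the two terms in turn.

#### 5.2.1. States with Two Nonempty Blocks

The event $A$ is unlikely under the prior, and the likelihood can favor it only by a limited factor. Inequality (6) below sharpens Lemma 6.4 of Tosh and Dasgupta. Miller and Harrison (2014) also use comparisons of this kind between a block and its parts.

**Lemma 5.4.** $\ \pi(A\mid V)\le2^{3\alpha-2}\,\Gamma(\alpha)\,n^{-\alpha}\,(n/\lambda)^{d/2}\,e^{\lambda r^2/6}$.

*Proof.* Split $S_3$ into sets $C$ and $C'$ with $0\le|C|\le|C'|$, and put $\mu=\mu_{S_3}$. Since $\|\mu\|^2\le\|v_3\|^2=r^2/3$,
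$$\min F_C+\min F_{C'}\le F_C(\mu)+F_{C'}(\mu)=F_{S_3}(\mu)+\lambda\|\mu\|^2\le\min F_{S_3}+\lambda r^2/3.$$
Also $(|C|+\lambda)(|C'|+\lambda)\le n(n+\lambda)$. Lemma 4.1 therefore gives
$$q(S_3)\le\kappa\,q(C)\,q(C'),\qquad\text{where }\kappa=(n/\lambda)^{d/2}e^{\lambda r^2/6}.\tag{6}$$
Thus the likelihood on $A$ is at most $\kappa$ times the likelihood anywhere on $V$, and so $\pi(A\mid V)\le\kappa\,p(A\mid V)$.

Given $V$ and the label of $B$, the prior on the labels of $S_3$ is proportional to $\Gamma(|C|+\alpha)\Gamma(|C'|+\alpha)$. This is the law of $n$ tosses of a coin with bias $W\sim\text{Beta}(\alpha,\alpha)$, and $A$ is the event that all the tosses agree. By Jensen's inequality,
$$\int_0^1(u(1-u))^{\alpha-1}du\ge\exp\Big((\alpha-1)\int_0^1\ln(u(1-u))\,du\Big)=e^{-2(\alpha-1)}\ge8^{1-\alpha}.$$
So the density of $W$ is at most $8^{\alpha-1}u^{\alpha-1}$, and
$$p(A\mid V)=2\,\mathbb E(1-W)^n\le2\cdot8^{\alpha-1}\int_0^\infty u^{\alpha-1}e^{-nu}\,du=2^{3\alpha-2}\,\Gamma(\alpha)\,n^{-\alpha}.\qquad\square$$

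#### 5.2.2. States with Three Nonempty Blocks

Lemma 5.1 already controls distances to $B$. It remains to control distances to subsets of $S_3$.

**Lemma 5.5.** *For every $z\in V\setminus A$, we have $P(z,V^c)\le6e^{-r^2/96}$.*

*Proof.* Let $T\subseteq S_3$ be nonempty, and put $s=|T|/(|T|+\lambda)\in[\frac12,1]$. Then $\|\mu_T-sv_3\|\le r/32$ and $\rho_T\ge1/(1+s)$. For $a\in\{1,2\}$ we have $\|v_a\|^2=\|v_3\|^2=r^2/3$ and $v_a\cdot v_3=-r^2/6$, so
$$\rho_T\|v_a-sv_3\|^2\ge\frac{1+s+s^2}{1+s}\cdot\frac{r^2}3\ge\frac7{18}r^2.$$
The triangle inequality now gives
$$\begin{aligned}
D_i(T)&\ge\sqrt{7/18}\;r-r/16\ge0.56r&&\text{for } i\in B,\\
D_i(T)&\le(1-s)\|v_3\|+r/16\le0.54r&&\text{for } i\in S_3\setminus T.
\end{aligned}\tag{7}$$

Suppose the index $i$ is updated.

- If $i\in B$, let $H=B\setminus\{i\}$ and let $\mathcal T$ be the other two blocks. These are nonempty and hold $n\le5|H|$ points.
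- If $i\in S_3$, let $H$ be a largest block inside $S_3\setminus\{i\}$ and let $\mathcal T=\{B\}$. Then $|H|\ge(n-1)/2$, so $|B|\le5|H|$.

In both cases $|H|\ge3d$, and the chain leaves $V$ only if $i$ joins a block of $\mathcal T$. By (7) and Lemma 5.1, $D_i(H)\le0.54r$ and $D_i(T)\ge0.56r$ for all $T\in\mathcal T$. Since $0.56^2-0.54^2=0.022>1/48$, Lemma 4.2 applies with $\gamma=r^2/96$. $\square$

By (5), $\Phi(V)$ is at most twice the larger of the bounds in Lemmas 5.4 and 5.5. Apply Lemma 2.1, then restore the scale by replacing $r$ with $r/\sigma$ and $\lambda$ with $\sigma^2/\sigma_0^2$. This proves Theorem 5.3. $\square$

## Appendix

**Proof of Lemma 2.1.** Start the chain $(Z_t)$ from $\pi(\cdot\mid V)$. This distribution is pointwise at most $\pi/\pi(V)$, and by stationarity so is the distribution of every $Z_t$. Each step therefore crosses from $V$ to $V^c$ with probability at most $\Phi(V)$, and so $\Pr(Z_t\notin V)\le t\,\Phi(V)$. At $t=\tau_{mix}$ the left side exceeds $\pi(V^c)-1/4\ge1/4$. $\square$

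**Proof of Lemma 4.1.** Completing the square gives $F_T(\theta)=\min F_T+(|T|+\lambda)\|\theta-\mu_T\|^2$. Substituting this into $q(T)=(\lambda/2\pi)^{d/2}\int e^{-F_T(\theta)/2}\,d\theta$ gives the first formula. The second follows from the first, since
$$\min F_{T\cup\{i\}}-\min F_T=\min_\theta\big[(|T|+\lambda)\|\theta-\mu_T\|^2+\|x_i-\theta\|^2\big]=D_i(T)^2.\qquad\square$$

**The position of the prism.** This remark is not used in the proofs. It shows that no threshold depending only on $\alpha,\sigma,\sigma_0,d$ can give (1) for all positions of the prism.

Fix all the parameters, translate the data by $u$, and let $\|u\|\to\infty$. Then
$$\frac{D_i(T)^2}{\|u\|^2}\to\frac{\lambda^2}{(|T|+\lambda)(|T|+\lambda+1)},$$
which is strictly decreasing in $|T|$. So with probability $1-o(1)$, an update sends the deleted point to a largest block. Such updates never reduce the maximum block size, and each increases it with probability at least $1/N$ until one block holds everything.

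By Markov's inequality, after $10N^2$ steps the chain is at the one-block partition with probability at least $0.9-o(1)$. This holds from every initial distribution, including the stationary one. Hence $\tau_{mix}\le10N^2$ once $\|u\|$ is large enough, whatever the value of $r$.
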